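# Approximating Sparse Linear Programs in the Broadcast Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear program $\min\{\|x\|_1 : A^Tx=b\}$ in the Broadcast Congested Clique when every row of $A$ has at most $k$ nonzero entries. For incidence matrices of graphs this is transshipment, which spanners approximate in polylogarithmically many rounds. We show that for every constant $k\ge3$ the round complexity is superpolylogarithmic but subpolynomial. A $(1+\epsilon)$-approximation can be found in $n^{o(1)}\epsilon^{-2}$ rounds, whereas earlier methods need polynomially many. On the other hand, already for $k=3$, even a $2^{\sqrt{\log n}}$-approximation requires $2^{\Omega(\sqrt{\log n})}$ rounds. The algorithm also solves sparse $\ell_\infty$ regression.

## 1 Introduction

The *Broadcast Congested Clique* (BCC) [DKO14] consists of $n$ processors, called vertices, that work in synchronous rounds. In one round every vertex publishes a short message, which all vertices read. Local computation is free, and the goal is to use few rounds.

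Forster and de Vos [FV22] distribute a linear program over this network as follows. Each vertex receives one column of the constraint matrix $A\in\mathbb R^{m\times n}$, together with every row that is nonzero in that column. Their construction passes from graph spanners to spectral sparsifiers, then to a Laplacian solver, and finally to an interior point method. It takes $\widetilde O(\sqrt n)$ rounds whenever systems in $A^TDA$, for positive diagonal $D$, can be solved in polylogarithmically many rounds. The last link of this chain accepts general matrices, but the first is defined only for graphs.

On graphs, spanners also yield much faster approximation algorithms. Consider the dual pair
$$\mathrm{OPT}=\min\{\|x\|_1: A^Tx=b\}=\max\{\langle b,y\rangle:\|Ay\|_\infty\le1\}.\tag{1}$$
Positive costs on $x$ can be absorbed by scaling the rows. If $A$ is a weighted incidence matrix, then (1) is undirected transshipment. Becker, Forster, Karrenbauer and Lenzen [BFKL21] use a spanner to approximate it within $1+\epsilon$ in $\mathrm{poly}(\log n,1/\epsilon)$ rounds.

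Call $A$ *$k$-sparse* if each row has at most $k$ nonzero entries. The case $k=2$ includes flows with gains. The case $k=3$ includes finding a least-area real filling of a cycle in a triangle complex. We ask:

> Does fast approximation in the BCC depend on the matrix being a graph, or only on its being sparse?

For $k\ge3$, the methods we know of need polynomially many rounds, even if linear systems are free. The solver of [FV22] performs $\widetilde O(\sqrt n)$ iterations, and the $\ell_\infty$ regression algorithm of Jambulapati, Liu and Sidford [JLS22] performs $\widetilde O(n^{1/3}\epsilon^{-2/3})$. Spanners of general matrices do not help, since their stretch is $\widetilde\Theta(\sqrt n)$ [BMV23]. The closest lower bound we know for constant-factor approximation is $\Omega(\log n/\log\log n)$ semi-streaming passes for shortest paths [AHS25].

**Our contributions.** Sparsity alone gives a subpolynomial round complexity. Throughout, $k\ge2$ is a constant and $m\le\mathrm{poly}(n)$. Our bounds use the quantities
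$$\Lambda_2=O(\log n),\qquad \Lambda_k=\exp\!\big(O((\log n)^{1-c_k}\log\log n)\big)\ \text{ for }k\ge3,\qquad c_k=\frac1{\binom k2+1}.$$

**Theorem 1.1.** *There is a BCC algorithm that, given a $k$-sparse matrix $A$, a vector $b$ and $\epsilon\in(0,1)$, runs in $O(\Lambda_k^2\epsilon^{-2}\log^2n)=n^{o(1)}\epsilon^{-2}$ rounds. With high probability it either reports correctly that (1) is infeasible, or finds feasible $x$ and $y$ with $\|x\|_1\le(1+\epsilon)\langle b,y\rangle$. The same bound, with $\Lambda_{k+1}$ in place of $\Lambda_k$, holds for $(1+\epsilon)$-approximating $\min_y\|Ay-c\|_\infty$.*

The bound is polylogarithmic for $k=2$. With a third nonzero entry, this becomes impossible.

**Theorem 1.2.** *Let $n$ be sufficiently large and let $\log^2n\le r\le2^{\sqrt{\log n}/60}$. No $r$-round BCC algorithm computes, for every feasible $3$-sparse instance of (1) and with probability at least $3/4$, a number between $\mathrm{OPT}$ and $n^{1/(60\log r)}\cdot\mathrm{OPT}$.*

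Thus a $2^{\sqrt{\log n}}$-approximation needs $2^{\Omega(\sqrt{\log n})}$ rounds. In polylogarithmically many rounds, the best possible factor is $n^{\Omega(1/\log\log n)}$.

The tool behind Theorem 1.1 is a spanner of the constraint matrix. An *$\alpha$-spanner* of $A$ is a set of rows from which every row of $A$ can be obtained as a linear combination with coefficients of $\ell_1$ norm at most $\alpha$.

**Theorem 1.3.** *Given a $k$-sparse matrix, all vertices can learn a $\Lambda_k$-spanner with $O(n\Lambda_k\log n)$ rows in $O(\Lambda_k\log n)$ rounds, with high probability.*

**Overview.** Graph spanners are small because of the Moore bound: a graph with many edges has a short cycle [ADD+93]. The literal analogue fails for $k=3$, because every dependency among $n^{1.1}$ random $3$-sparse vectors typically involves polynomially many of them (compare [GKM22]). In Section 3 we show that many sparse real vectors nevertheless have a dependency whose $\ell_1$ norm is small relative to its largest coefficient.

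The proof splits the columns so that certain random walks mix quickly. It then chooses row weights for which the projection onto the column space has rows of small $\ell_1$ norm. It draws on three earlier ideas:

- bounding traces through small-set expansion [ABS15];
- the inclusion–exclusion of the Efron–Stein decomposition [ES81], which we apply to projections that do not commute;
- rescaling rows, as in rank bounds for design matrices [BDWY11] and in the flattening of leverage scores [CLM+15].

In Section 4 we turn this bound into algorithms. The solver follows the reweighting scheme of Clarkson [Cla95], in the form that Assadi, Hoppenworth and Sundaresan [AHS25] combine with a spanner for shortest paths. The BCC adds the difficulty that a sample may be concentrated at a few vertices. We let every vertex sample its own rows and analyze this with Hall's theorem.

In Section 5 we prove the lower bound. We encode a pointer chasing instance with far more than $n$ pointers as a complex of triangulated tubes, and then merge the edges of the complex at random into $n$ variables. The error caused by a merge can be passed on to neighboring edges at half its size. A similar decay underlies girth bounds in linear programming decoding [FWK05].

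## 2 Preliminaries

We first fix the model, then discuss spanners of matrices, and finally state the results that we cite. Logarithms written $\log$ have base $2$. Constants in $O(\cdot)$ may depend on $k$.

### 2.1 Model

Messages have $O(\log n)$ bits. The rows $a_e$ of $A$ are nonzero and have identifiers. Vertex $i$ knows $b_i$ and every row $a_e$ whose $i$-th entry is nonzero. In the regression problem it also knows $c_e$ for these rows. We write $V(e)$ for the set of vertices that know row $e$. Input numbers are rationals with $O(\log n)$ bits, so a row fits into $O(1)$ messages. Section 3 holds for arbitrary real entries.

### 2.2 Spanners of Matrices

A vector $a$ is *$\alpha$-covered* by a set $H$ of rows if $a=\sum_{e\in H}\lambda_ea_e$ with $\|\lambda\|_1\le\alpha$. So $H$ is an $\alpha$-spanner if it $\alpha$-covers every row. Such sets are called $\ell_1$-volumetric spanners in [BMV23]. If an edge $uv$ of length $\ell$ is represented by the row $(\mathbf 1_u-\mathbf 1_v)/\ell$, they are exactly the graph spanners of stretch $\alpha$.

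A family $(a_e)_{e\in E}$ is *$\alpha$-irredundant* if no member is $\alpha$-covered by the others. In that case, the separating hyperplane theorem gives for each $e\in E$ a vector $y^e$ with
$$\langle a_e,y^e\rangle=1,\qquad|\langle a_{e'},y^e\rangle|\le1/\alpha\quad\text{for all }e'\in E\setminus\{e\}.\tag{2}$$

### 2.3 Cited Results

For a matrix $X$, let $\|X\|$ be the spectral norm, $\|X\|_p$ the Schatten $p$-norm, and $\|X\|_{\infty\to\infty}$ the largest $\ell_1$ norm of a row.

**Fact 2.1** (Weyl; see [Bha97]). *The eigenvalues of a square matrix $X$ satisfy $\sum_i|\lambda_i(X)|^p\le\|X\|_p^p$ for all $p\ge1$.*

**Fact 2.2** (Araki–Lieb–Thirring [Ara90]). *For positive semidefinite $X,Y$ and positive integers $q,t$, we have $\operatorname{tr}(XY)^{qt}\le\operatorname{tr}(X^qY^q)^t$.*

**Fact 2.3** ([MM79]). *Suppose $\langle b,y\rangle$ attains its maximum on a polyhedron. For all sufficiently small $\mu>0$, the maximizer of least Euclidean norm is the unique maximizer of $\langle b,y\rangle-\frac\mu2\|y\|_2^2$ on that polyhedron.*

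In *pointer chasing*, Alice and Bob hold independent uniformly random functions $f_A,f_B\colon[N]\to[N]$. Let $p_0=1$. Let $p_i=f_A(p_{i-1})$ for odd $i$ and $p_i=f_B(p_{i-1})$ for even $i\ge2$.

**Fact 2.4** ([Yeh20]; see also [MYZ24]). *A protocol with at most $L/2$ messages that outputs the parity of $p_L$ with probability at least $2/3$ communicates $\Omega(N/L)-O(L\log N)$ bits.*

## 3 A Moore Bound for Sparse Matrices

In this section we bound the size of irredundant families. Fix $M=\mathrm{poly}(n)$ with $M\ge\max\{m,n\}$, which we may assume to be sufficiently large.

**Theorem 3.1.** *One can choose $\Lambda_k\ge\log n$ of the size stated in Section 1 such that the following holds. If a $\Lambda_k$-irredundant family of at most $M$ $k$-sparse vectors is supported on $\nu$ coordinates, then it has at most $\Lambda_k\nu$ members.*

*Proof for $k=2$.* View the vectors as edges of a multigraph, possibly with loops. Suppose there are more than $3\nu$ of them. Repeatedly deleting vertices that meet at most three edges leaves a nonempty graph in which every vertex meets at least four.

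Let $V_i$ be the ball of radius $i$ around some root, and let $E_i$ be the set of edges meeting $V_i$. Since $|E_i|\ge2|V_i|$, there is an $i\le\log\nu$ with $|E_i|>|V_{i+1}|$. Then $E_i$ contains two edges outside the breadth-first tree. Together with their tree paths to the root, they form a subgraph with more edges than vertices and at most $4\log\nu+6$ edges. These vectors are linearly dependent, and the one with the largest coefficient in absolute value is $(4\log\nu+5)$-covered by the others. So $\Lambda_2=4\log M+5$ suffices. ∎

Now let $k\ge3$, and let $(a_e)_{e\in E}$ be a family as in the theorem. Put
$$\beta=(\ln M)^{-c_k}\ln\ln M\le1,\qquad t=\Big\lceil\frac4\beta\ln\ln M\Big\rceil+1=O\big((\log M)^{c_k}\big).$$
Write $a_e=\sum_{j=1}^ka_{e,j}\mathbf 1_{i_j(e)}$, using zero coefficients if necessary. Let $\mathcal P_j^0$ be the partition of $E$ according to the value of $i_j(e)$. It has at most $\nu$ blocks.

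### 3.1 Expanding Partitions

A *system* consists of a partition $\mathcal P_S$ of $E$ for each nonempty $S\subseteq[k]$, subject to two conditions:

- $\mathcal P_T$ refines $\mathcal P_S$ whenever $T\subseteq S$;
- $\mathcal P_j:=\mathcal P_{\{j\}}$ refines $\mathcal P_j^0$.

We call the blocks of $\mathcal P_1,\dots,\mathcal P_k$ *stars*. Let $B_S(e)$ be the block of $\mathcal P_S$ containing $e$, and let $h(\mathcal P_S)=\sum_e\ln|B_S(e)|$. We fix a system that maximizes
$$\Phi=\sum_{j=1}^kh(\mathcal P_j)-k\beta\sum_{|S|\ge2}h(\mathcal P_S).$$

The first sum keeps the stars large.

**Lemma 3.2.** *Let $\Delta=\frac{|E|}{4k\nu}M^{-4k2^k\beta}$. There is a nonempty set $E'\subseteq E$ such that every star $B$ meeting $E'$ satisfies $|B|\ge\Delta$ and $|B\cap E'|\ge|B|/(4k)$.*

*Proof.* Compare with the system that uses $\mathcal P_j^0$ for singletons and $\{E\}$ for all other $S$. Write $B_j^0(e)$ for the block of $e$ in $\mathcal P_j^0$. By maximality, the nonnegative quantity $\sum_j\ln(|B_j^0(e)|/|B_j(e)|)$ has average at most $k2^k\beta\ln M$. Discard the rows for which it exceeds four times this bound. Also discard the rows in blocks of any $\mathcal P_j^0$ of size less than $|E|/(4k\nu)$. Each step removes at most $|E|/4$ rows, and all stars of the surviving rows have size at least $\Delta$.

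As long as some star $B$ has a positive number of survivors below $|B|/(4k)$, discard them. This happens at most once per star. The star sizes sum to $k|E|$, so at most $|E|/4$ further rows are lost. ∎

The second sum forces expansion. Call $(T,T')$ a *split* of $S$ if $T$ and $T'$ are proper subsets of $S$ with $T\cup T'=S$. In the next two lemmas, $(T,T')$ is a split of $S$, the set $J$ is a block of $\mathcal P_S$, and $\mu$ is the uniform probability measure on $J$.

**Lemma 3.3.** *Let $Z,Z'\subseteq J$ be unions of blocks of $\mathcal P_T$ and of $\mathcal P_{T'}$, respectively, and let $\sigma=\mu(Z)+\mu(Z')$. Then $\mu(Z\cap Z')\le3\sigma^{1+\beta}$.*

*Proof.* Assume that $Y=Z\cap Z'$ is nonempty. In every partition $\mathcal P_R$ with $R\subseteq S$, split each block $B$ into $B\cap Y$ and $B\setminus Y$. The result is again a system. Splitting $B$ lowers $h$ by $|B|\,\mathsf H(|B\cap Y|/|B|)$, where the binary entropy $\mathsf H$ satisfies $p\ln(1/p)\le\mathsf H(p)\le p\ln(3/p)$.

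Hence $h(\mathcal P_S)$ drops by at least $|Y|\ln(1/\mu(Y))$, and no $h(\mathcal P_R)$ increases. For $j\in T$, the set $Z\supseteq Y$ is a union of blocks of $\mathcal P_j$. By concavity, $h(\mathcal P_j)$ drops by at most
$$|Z|\,\mathsf H(|Y|/|Z|)\le|Y|\ln(3\sigma/\mu(Y)).$$
The same holds for $j\in T'$. Maximality of $\Phi$ now gives $\ln(3\sigma/\mu(Y))\ge\beta\ln(1/\mu(Y))$. Therefore $\mu(Y)\le3\sigma\mu(Y)^\beta\le3\sigma^{1+\beta}$. ∎

Let $Q_T$ be the matrix that averages over the blocks of $\mathcal P_T$. That is, $Q_T(e,e')=1/|B_T(e)|$ if $e'\in B_T(e)$, and $Q_T(e,e')=0$ otherwise.

**Lemma 3.4.** *For every $e\in J$, we have $(Q_TQ_{T'})^t(e,e)\le\exp(3t)/|J|$.*

*Proof.* Expectations are taken under $\mu$. Let $f\ge0$ be constant on the blocks of $\mathcal P_{T'}$, with $\mathbb Ef=1$. Put $g=Q_Tf$ and $a=\mathbb Ef^2\ge1$. We first show that
$$\mathbb Eg^2\le7a^{1-\beta/4}.\tag{3}$$

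We have $\mathbb Eg=1$ and $\mathbb Eg^2=\mathbb Efg\le a$. Points where $\min(f,g)\le\sqrt a$ contribute at most $2\sqrt a$ to $\mathbb Efg$. Let $\phi$ be zero at these points and equal to $\min(f,g)$ elsewhere.

For $s\ge\sqrt a$, the sets $\{f>s\}$ and $\{g>s\}$ have total measure at most $2/\sqrt a$. Lemma 3.3, applied at level $\max(s,\sqrt a)$, therefore shows for all $s>0$ that
$$\mu(\phi>s)\le6a^{-\beta/2}\big(\mu(f>s)+\mu(g>s)\big).$$
Integrating against $2s\,ds$ gives $\mathbb E\phi^2\le12a^{1-\beta/2}$. By Cauchy–Schwarz, the remaining points contribute $\mathbb E[\phi\max(f,g)]\le\sqrt{24}\,a^{1-\beta/4}$. This proves (3), which also holds with $T$ and $T'$ exchanged.

Now apply $Q_T$ and $Q_{T'}$ alternately to the function $|J|\mathbf 1_e$, starting with either one. Let $a_i$ be the second moment after $i$ applications. Then $a_1\le M$, and $\ln a_{i+1}\le2+(1-\beta/4)\ln a_i$ by (3). Thus $\ln a_t\le8/\beta+1\le3t$. In other words, each alternating product $W$ of $t$ factors satisfies $\|W\mathbf 1_e\|_2^2\le\exp(3t)/|J|$. Split $(Q_TQ_{T'})^t$ into two such products and apply Cauchy–Schwarz. ∎

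### 3.2 Sums of Subspaces

Let $U_1,\dots,U_k$ be any subspaces of a Euclidean space. Let $\Pi_S$ be the orthogonal projection onto $U_S=\sum_{j\in S}U_j$, with $\Pi_\emptyset=0$. Define
$$D_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\Pi_T,\qquad\text{so that}\qquad\Pi_S=\sum_{T\subseteq S}D_T.$$
The matrix $D_S$ is symmetric, its range lies in $U_S$, and $\|D_S\|\le2^k$. The next lemma bounds $D_S$ in terms of smaller index sets. It does not depend on the angles between the subspaces, which is why no condition number appears in Theorem 3.1.

**Lemma 3.5.** *If $|S|\ge2$ and $p\ge1$, then $\|D_S\|_{2p}^2\le8^k\max\|D_TD_{T'}\|_p$, where the maximum is over all splits $(T,T')$ of $S$.*

*Proof.* Let $T\subsetneq S$ and $R=S\setminus T$. Expanding the definition gives
$$\sum_{T':\,T\cup T'=S}D_{T'}=\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}\,\Pi_{T\cup R'}.$$
Each projection on the right fixes $U_T$, and the signs sum to zero. Separating the term $T'=S$, we obtain
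$$D_Sv=-\sum_{T':\,(T,T')\text{ split}}D_{T'}v\qquad\text{for all }v\in U_T.\tag{4}$$

On the external orthogonal sum $\bigoplus_{\emptyset\ne T\subsetneq S}U_T$, define an operator $K$ by
$$(Kv)_{T'}=-D_{T'}\sum_{T:\,(T,T')\text{ split}}v_T.$$
The summation map $\pi(v)=\sum_Tv_T$ is onto $U_S$, and (4) says that $\pi K=D_S\pi$. So the restriction of $D_S$ to $U_S$ is similar to the map that $K$ induces on the quotient by $\ker\pi$. Its eigenvalues, with multiplicities, are therefore among those of $K$. Since $D_S$ is symmetric and vanishes on $U_S^\perp$, Fact 2.1 gives
$$\|D_S\|_{2p}^{2p}\le\sum_i|\lambda_i(K^2)|^p\le\|K^2\|_p^p.$$
Finally, $K^2$ is a sum of at most $8^k$ operators. Each of them maps one summand into another by $D_{T''}D_{T'}$, for some split $(T'',T')$. The triangle inequality completes the proof. ∎

### 3.3 Row Weights

We now choose the subspaces. They lie in the space with coordinates $(e,j)$ for $e\in E$ and $j\in\{0,\dots,k\}$. Fix $\xi>0$, and let $(w_e)_{e\in E'}$ be positive weights. For every $j\in[k]$ and every star $B\in\mathcal P_j$ meeting $E'$, define a vector $u_{j,B}$ by
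$$u_{j,B}(e,0)=w_ea_{e,j},\qquad u_{j,B}(e,j)=w_e\xi\qquad\text{for }e\in B\cap E',$$
with all other coordinates zero. Let $U_j$ be the span of the vectors $u_{j,B}$.

Normalize these vectors to unit length. On the coordinates with $j\ge1$, they have disjoint supports and norms bounded below independently of $w$. Their Gram matrix is therefore uniformly positive definite. It follows that each $\Pi_S$ depends continuously on the normalized vectors, even when we pass to limits of such families.

For a matrix $X$ on this space, let $X[e,e']$ be its $(k+1)\times(k+1)$ block for the rows $e,e'$. Put $P_S=(D_S/2^k)^2$ and $q_s=(4t)^{s-1}$. For $e\in E'$, define
$$\rho(e)=\max_{S\ne\emptyset}\Big(|B_S(e)|\cdot\operatorname{tr}\big(P_S^{q_{|S|}}[e,e]\big)\Big)^{1/q_{|S|}}.$$
We have $0\preceq P_T\preceq I$, and $P_T$ is block diagonal with respect to $\mathcal P_T$. Consequently, if $\rho^*\ge1$ is an upper bound on $\rho$, then
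$$\big\|P_T^q[e,e']\big\|\le(\rho^*)^q\,Q_T(e,e')\qquad\text{for all }q\ge q_{|T|}.\tag{5}$$

**Lemma 3.6.** *For every $\xi>0$, there are positive weights such that $\rho(e)\le\rho_0:=2^{11k}$ for all $e\in E'$.*

*Proof.* Let $\gamma>0$. Send $v\in[0,(k+1)M]^{E'}$ to the vector $\rho$ obtained from the weights $w_e=\exp(-\gamma v_e)$. This is a continuous map of a cube into itself. By Brouwer's theorem, there are weights with $w_e=\exp(-\gamma\rho(e))$ for all $e\in E'$.

Let $\gamma\to\infty$ along a sequence on which the normalized vectors converge. For the rest of the proof, all subspaces and matrices, as well as $\rho$, refer to the limit. Let $\rho^*=\max\rho$, and let $R\subseteq E'$ be the set of rows where this maximum is attained. By continuity, it suffices to prove $\rho^*\le2^{10k}$. We may assume $\rho^*\ge1$.

Suppose a star $B$ contains a row $e'\in E'\setminus R$. Then $w_e/w_{e'}\to0$ for every $e\in R$, while $\|u_{j,B}\|_2\ge\xi w_{e'}$. So the limit vector of $B$ vanishes on $R$. For every other star meeting $E'$, we have $B\cap E'\subseteq R$, and its vector is supported on $R$. Hence all projections $\Pi_T$ commute with restriction to $R$.

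We claim that for every nonempty $S$, with $s=|S|$,
$$\sum_{e\in R}|B_S(e)|\operatorname{tr}\big(P_S^{q_s}[e,e]\big)\le\big(16^k\sqrt{\rho^*}\big)^{q_s}|R|.\tag{6}$$

For $S=\{j\}$ we have $P_S\preceq\Pi_S$. Only stars with $\emptyset\ne B\cap E'\subseteq R$ contribute, and each contributes at most $|B|\le4k|B\cap E'|$. This gives (6).

Now let $s\ge2$. Put $q=q_{s-1}$ and $p=2qt=q_s/2$, and fix $J\in\mathcal P_S$. For $T\subseteq S$, the projection $\Pi_T$ commutes with restriction to $R\cap J$. Thus the restricted matrices, which we mark with a tilde, are the matrices of Section 3.2 for the restricted subspaces. By Lemma 3.5 and Fact 2.2, there is a split $(T,T')$ of $S$ with
$$\operatorname{tr}\widetilde P_S^{\,q_s}\le\operatorname{tr}\widetilde P_S^{\,p}\le8^{kp}\operatorname{tr}\big(\widetilde P_T\widetilde P_{T'}\big)^{qt}\le8^{kp}\operatorname{tr}\big(\widetilde P_T^{\,q}\widetilde P_{T'}^{\,q}\big)^t.$$
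Expand the last trace as a sum over closed walks on the rows. By (5) and Lemma 3.4, this trace is at most
$$(k+1)(\rho^*)^p\sum_{e\in R\cap J}(Q_TQ_{T'})^t(e,e)\le(k+1)(\rho^*)^p\exp(3t)\,\frac{|R\cap J|}{|J|}.$$
Since $q_s\ge4t$, we have $8^{kp}(k+1)\exp(3t)\le16^{kq_s}$. Multiplying by $|J|$ and summing over $J$ proves (6).

Some set $S$ attains the maximum in the definition of $\rho(e)$ for at least $|R|/2^k$ rows $e\in R$. For this $S$, inequality (6) gives $(\rho^*)^{q_s}\le2^k(16^k\sqrt{\rho^*})^{q_s}$. Hence $\sqrt{\rho^*}\le32^k$. ∎

### 3.4 Finding the Dependency

*Proof of Theorem 3.1 for $k\ge3$.* Suppose that $|E|>\Lambda_k\nu$. Take vectors $y^e$ as in (2), with $\alpha=\Lambda_k$. Choose $\xi>0$ such that $\xi\|y^e\|_\infty\le1/\Lambda_k$ for all $e$, and take the weights from Lemma 3.6.

We first bound $N_s=\max_{|S|\le s}\|\Pi_S\|_{\infty\to\infty}$, starting from $N_0=0$. Let $|S|=s$. The matrix $Y=\Pi_S-D_S$ is a signed sum of the projections $\Pi_T$ with $T\subsetneq S$, so $\Pi_SY=Y\Pi_S=Y$. The binomial theorem gives
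$$\Pi_S=D_S^{2q_s}+I-(I-Y)^{2q_s}.$$
Together with (5), this yields
$$N_s\le(k+1)(4^k\rho_0)^{q_s}+1+(1+2^kN_{s-1})^{2q_s}.$$
Therefore $\ln N_k=O(q_1\cdots q_k)=O\big(t^{\binom k2}\big)=O\big((\log M)^{1-c_k}\big)$.

Also, $\ln(M^\beta)=(\ln M)^{1-c_k}\ln\ln M$. So, with a sufficiently large constant in the definition of $\Lambda_k$, we have both
$$\Lambda_k>2N_k\qquad\text{and}\qquad\Delta\ge(4\cdot16^k\rho_0)^{q_k}.$$

Let $e\in E'$ be a row of largest weight, and let $o$ be the coordinate $(e,0)$. Every block $B_S(e)$ contains a star of $e$, and so has size at least $\Delta$. Jensen's inequality for the spectral decomposition of $D_S$, followed by (5), gives
$$|D_S(o,o)|\le\big(D_S^{2q_s}(o,o)\big)^{1/(2q_s)}\le2^k\sqrt{\rho_0}\,\Delta^{-1/(2q_k)}\le2^{-k-1}.$$
Summing over $S$, we get $\Pi_{[k]}(o,o)\le1/2$.

Finally, let $z=\sum_{j,B}y^e_{i_j(B)}u_{j,B}$. Here the vectors are not normalized, and $i_j(B)$ is the common value of $i_j$ on $B$. For $e'\in E'$ and $j\ge1$, we have
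$$z(e',0)=w_{e'}\langle a_{e'},y^e\rangle,\qquad z(e',j)=w_{e'}\,\xi\,y^e_{i_j(e')}.$$
So $z(o)=w_e$, and every other coordinate has absolute value at most $w_e/\Lambda_k$. But $z=\Pi_{[k]}z$, which gives
$$w_e\le\frac{w_e}2+N_k\frac{w_e}{\Lambda_k}<w_e.$$
This is a contradiction. ∎

## 4 Spanners and a Linear Program Solver

In this section we give the algorithms. Apart from $b$, they broadcast only rows of the input, so no rounding is needed. We write $\Lambda=\Lambda_k$.

### 4.1 Sampling Rows

Suppose each row $e$ has a weight $w_e\ge0$ that is known to the vertices in $V(e)$. Let $W_v$ be the total weight of the rows known to $v$.

> **Sample$(w,s)$.** Each vertex $v$ with $W_v>0$ broadcasts each of its rows $e$ independently with probability $\min\{1,sw_e/W_v\}$. Return the set $G$ of all broadcast rows.

For $s\ge\log n$, a Chernoff bound shows that this takes $O(s)$ rounds with high probability.

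Consider any fixed rule that decides, for a set $G$ of rows and a row $e\notin G$, whether $e$ *violates* $G$. Call $e\in G$ *extreme* if it violates $G\setminus\{e\}$. The following is a load-balanced version of the usual sampling lemma [Cla95, GW01].

**Lemma 4.1.** *Suppose that for every $G$ and every vertex set $V'$, at most $d|V'|$ extreme rows $e$ of $G$ satisfy $V(e)\subseteq V'$. Then the rows violating the output of* Sample$(w,s)$ *have expected total weight at most $\frac{kd}s\sum_ew_e$.*

*Proof.* Rows enter $G$ independently, say with probabilities $p_e$. Only rows with $w_e>0$ and $p_e<1$ contribute. For these, $w_e/p_e\le\min_{v\in V(e)}W_v/s$. Moreover, by independence,
$$\Pr[e\notin G\text{ and }e\text{ violates }G]=\frac{1-p_e}{p_e}\Pr[e\text{ is extreme in }G].$$
The expected violating weight is therefore at most
$$\frac1s\,\mathbb E\sum_{e\text{ extreme}}\ \min_{v\in V(e)}W_v.$$
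By Hall's theorem, each extreme row $e$ can be assigned to a vertex of $V(e)$ so that no vertex receives more than $d$ rows. So the sum is at most $d\sum_vW_v\le dk\sum_ew_e$. ∎

### 4.2 Computing a Spanner

> **MatrixSpanner.** Start with $H=\emptyset$ and repeat $O(\log n)$ times:
> 1. Set $w_e=0$ if $a_e$ is $\Lambda$-covered by $H$, and $w_e=1$ otherwise.
> 2. Add Sample$(w,4k\Lambda)$ to $H$.

*Proof of Theorem 1.3.* All vertices know $H$, so step 1 needs no communication. Within one iteration, say that $e$ violates $G$ if $a_e$ is not $\Lambda$-covered by $H\cup G$. The extreme rows form a $\Lambda$-irredundant family, and so does every subfamily of them. By Theorem 3.1, Lemma 4.1 applies with $d=\Lambda$.

Each iteration therefore at least halves the expected number of uncovered rows. After $O(\log n)$ iterations, none is left with high probability. Each iteration takes $O(\Lambda)$ rounds and adds $O(n\Lambda)$ rows. ∎

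### 4.3 Main Algorithm

The vertices first broadcast $b$ and compute a $\Lambda$-spanner $H$. Since $H$ spans the row space of $A$, they can decide whether (1) is feasible. Assume that it is.

For a set $G$ of rows, let $y(G)$ be the optimal solution of least Euclidean norm to
$$\max\{\langle b,y\rangle:|\langle a_e,y\rangle|\le1\text{ for all }e\in H\cup G\}.$$
Say that $e$ violates $G$ if $|\langle a_e,y(G)\rangle|>1$. The spanner limits the size of all violations, since it guarantees $\|Ay(G)\|_\infty\le\Lambda$.

**Lemma 4.2.** *The extreme rows of every set $G$ are linearly independent.*

*Proof.* Choose $\mu>0$ such that Fact 2.3 applies to all of the finitely many sets $G$. By the optimality conditions, $b-\mu y(G)$ is a nonnegative combination of the normals $\pm a_e$ of tight constraints. By Carathéodory's theorem, we can take these normals to be linearly independent. If $e\in G$ is not used in the combination, then the same combination certifies that $y(G\setminus\{e\})=y(G)$. So $e$ is not extreme. ∎

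> **Solve$(\epsilon)$.** Set $\tau=\lceil C\Lambda\epsilon^{-1}\log n\rceil$ for a large constant $C$, and set $w\equiv1$.
> 1. For $i=1,\dots,\tau$: let $G_i=$ Sample$(w,\tau)$ and $y_i=y(G_i)$, and double the weight of every row that violates $G_i$.
> 2. Return $y=\frac1{(1+\epsilon)\tau}\sum_iy_i$.
> 3. Return a solution $x$ of $A^Tx=b$ that has least $\ell_1$ norm among those supported on $H\cup G_1\cup\dots\cup G_\tau$.

*Proof of Theorem 1.1.* Only the calls to Sample use communication. They take $O(\tau^2)=O(\Lambda^2\epsilon^{-2}\log^2n)$ rounds in total, which dominates the cost of the spanner.

By Lemma 4.2, Lemma 4.1 applies with $d=1$. The final total weight thus has expectation at most $m(1+k/\tau)^\tau=O(m)$, and it is at most $n^C$ with high probability. In that case, each row violates at most $C\log n$ of the sets $G_i$. For every $e$, we then have
$$\frac1\tau\sum_i|\langle a_e,y_i\rangle|\le1+\frac{\Lambda C\log n}\tau\le1+\epsilon.$$
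So $y$ is feasible. Duality for the rows $H\cup G_i$ gives $\|x\|_1\le\langle b,y_i\rangle$ for every $i$. Averaging over $i$ yields $\|x\|_1\le(1+\epsilon)\langle b,y\rangle$.

For regression, run the same algorithms on the $(k+1)$-sparse rows $(a_e,-c_e)$, with $b=\mathbf 1_{n+1}$ and $\Lambda=\Lambda_{k+1}$. No vertex owns the last coordinate. However, the rows with $V(e)\subseteq V'$ use at most $|V'|+1\le2|V'|$ coordinates. Thus $d$ at most doubles in each application of Lemma 4.1, and both analyses still apply.

If $b$ is not in the row space, the vertices use $H$ to find a vector $(y,1)$ orthogonal to all rows, and then $Ay=c$. Otherwise the optimum of (1) is $1/\min_y\|Ay-c\|_\infty$. Dividing the returned dual vector by its last coordinate gives a $(1+\epsilon)$-approximate minimizer. ∎

## 5 A Lower Bound for Three Nonzero Entries

In this section we prove Theorem 1.2 by a reduction from pointer chasing. Given $n$ and $r$, set
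$$g=\lceil\log(5r)\rceil,\qquad h=\Big\lfloor\frac{\log n}{14g}\Big\rfloor,\qquad L=2^g,\qquad N=2^{14gh},\qquad\eta=2^{-h}.$$
For large $n$, the assumptions on $r$ give $L\ge\log^2n$, $h\ge3g$ and $2^{h/2}\ge n^{1/(60\log r)}$. Also, $N\le n$.

### 5.1 The Instance

Take nodes $(i,q)$ with *layer* $i\in\{0,\dots,2L\}$ and $q\in[N]$. For $i<2L$, the node $(i,q)$ has a successor $(i+1,q')$, where
$$q'=\begin{cases}f_A(q)&\text{if }i\equiv0\pmod4,\\ f_B(q)&\text{if }i\equiv2\pmod4,\\ q&\text{if }i\text{ is odd.}\end{cases}$$
Following successors from $(0,1)$ leads to $(2L,p_L)$. Alice owns the layers $i\equiv0,1\pmod4$, and Bob owns the others.

We replace each node by a ring of three points and connect it to the ring of its successor. This gives a simple graph $\Gamma$ on the points $(i,q,c)$ with $c\in\mathbb Z_3$. Its oriented edges are
$$\begin{aligned}\mathsf r_{i,q,c}&\colon(i,q,c)\to(i,q,c+1),\\ \mathsf s_{i,q,c}&\colon(i,q,c)\to(i+1,q',c),\\ \mathsf d_{i,q,c}&\colon(i,q,c)\to(i+1,q',c+1),\end{aligned}$$
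where the last two exist only for $i<2L$. We say that these edges belong to layer $i$. Their names do not depend on $f_A$ or $f_B$.

Write $\mathrm{ring}(i,q)=\sum_c\mathsf r_{i,q,c}$. The *faces* are the formal sums
$$\mathsf r_{i,q,c}+\mathsf s_{i,q,c+1}-\mathsf d_{i,q,c}\qquad\text{and}\qquad\mathsf d_{i,q,c}-\mathsf s_{i,q,c}-\mathsf r_{i+1,q',c}$$
for $i<2L$, together with $\mathrm{ring}(2L,q)$ for every even $q$. Each face is a signed triangle of $\Gamma$. The six faces associated with $(i,q)$ sum to $\mathrm{ring}(i,q)-\mathrm{ring}(i+1,q')$.

Using public randomness, partition the edges of each layer uniformly at random into classes of size $L^4$. There are at most $21N/L^3\le n$ classes. They are the vertices of the network, and we add dummy vertices to reach $n$.

Replacing every edge by its class turns each face into a row of $A$, and it turns $\mathrm{ring}(0,1)$ into $b$. These rows are $3$-sparse. They are nonzero because their entries have odd sum. We also add the row $\eta\mathbf 1_v$ for every vertex $v$, which makes (1) feasible.

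**Lemma 5.1.** *If $p_L$ is even, then $\mathrm{OPT}\le13L$.*

*Proof.* The $12L$ faces along the path from $(0,1)$, together with the face $\mathrm{ring}(2L,p_L)$, sum to $\mathrm{ring}(0,1)$. ∎

### 5.2 A Dual Solution

**Lemma 5.2.** *With probability $1-o(1)$ over $f_A$, $f_B$ and the classes, either $p_L$ is even or $\mathrm{OPT}\ge2^h/4$.*

*Proof.* We first find a dual solution for the unmerged edges. Let $\mathcal C$ be the set of nodes whose successors lead to $(2L,p_L)$. Define $\omega$ to be $1$ on the edges $\mathsf r_{i,q,0}$ and $\mathsf d_{i,q,0}$ with $(i,q)\in\mathcal C$, and $0$ on all other edges. A node lies in $\mathcal C$ exactly when its successor does. So if $p_L$ is odd, then $\omega$ evaluates to $0$ on every face. It evaluates to $1$ on $\mathrm{ring}(0,1)$.

For any potential $\varphi$ on the points, the function
$$\psi(u\to v)=\omega(u\to v)+\varphi(v)-\varphi(u)$$
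has the same values as $\omega$ on faces and rings. We will choose $\varphi$ so that $\psi$ is nearly constant on each class.

*Two size bounds.* With probability $1-o(1)$, no value has more than $\log N$ preimages under $f_A$ or $f_B$. Then $\Gamma$ has maximum degree at most $4+2\log N\le L$.

Next, expose $p_0,\dots,p_L$, and consider a node $(i,q)$ with $q\notin\{p_0,\dots,p_L\}$. This node can lie in $\mathcal C$ only if its walk enters that set of values. Until then, each function value that the walk reads is either fresh and uniform, or one that it has read before. So the walk enters the set with probability at most $L(L+1)/N$. Hence $\mathbb E|\mathcal C|\le(2L+1)(L+1)^2$. By Markov's inequality, $\omega$ has at most $L^4$ nonzero entries with probability $1-o(1)$.

Fix $f_A$ and $f_B$ that satisfy both bounds.

*The correction process.* Start with $\varphi=0$, and with $y=0$ on all vertices of the network. Let $F_0$ be the support of $\omega$, and call its edges *listed*. For $j=0,\dots,h-1$, process each edge $e\in F_j$ as follows.

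1. Set $y$ on the class of $e$ to $\psi(e)$.
2. Reveal the other edges of this class one at a time, and do the following for each such edge $u\to v$.
   - If it shares a point with a listed edge, stop with failure.
   - Otherwise set $\varphi(v)=\psi(e)/2$ and $\varphi(u)=-\psi(e)/2$. Put all other edges at $u$ or $v$ into $F_{j+1}$. List these edges and the edge $u\to v$.

Suppose the process does not fail. Then $\psi$ never changes on an edge after that edge is listed, and $\psi$ is zero on unlisted edges. Every revealed edge receives the value $\psi(e)$ of its class. Since $\Gamma$ is simple, the edges of $F_j$ have $|\psi|=2^{-j}$. Moreover, no edge of any $F_j$ lies in the class of another processed edge.

So $y$ agrees with $\psi$ on all processed classes. On all other classes, $y=0$ and $|\psi|\le\eta$. Consequently,
$$\|y\|_\infty\le1\qquad\text{and}\qquad|y(\mathrm{class}(e))-\psi(e)|\le\eta\quad\text{for every edge }e.$$
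If $p_L$ is odd, this gives $\|Ay\|_\infty\le3\eta$ and $\langle b,y\rangle\ge1-3\eta$. Therefore $\mathrm{OPT}\ge(1-3\eta)/(3\eta)\ge2^h/4$.

*The failure probability.* Processing one edge lists at most $2L^5$ new edges. The total number of listed edges is thus at most
$$Z=2L^4(2L^5)^h\le2^{6gh}.$$
Each revealed edge is uniform among the edges of its layer that have not yet been assigned to a class. There are at least $3N-Z\ge N$ such edges, and at most $2LZ$ of them touch a listed edge. By a union bound, the process fails with probability at most $2LZ^2/N=o(1)$. ∎

### 5.3 Simulation

*Proof of Theorem 1.2.* Suppose that such an algorithm exists. Rows that depend on $f_A$ involve only classes in Alice's layers, and rows that depend on $f_B$ involve only classes in Bob's layers. All other rows, and the vector $b$, are public. So each player can simulate the vertices of their own layers, and both can simulate the dummy vertices.

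One round of the network costs two messages with $O(N\log n/L^3)$ bits in total. Including the answer, the simulation uses at most $2r+1\le L/2$ messages and $O(N\log n/L^2)=o(N/L)$ bits.

Since $h\ge3g$, we have $13L\cdot2^{h/2}<2^h/4$ for large $n$. By Lemmas 5.1 and 5.2, the computed number determines the parity of $p_L$ with probability at least $3/4-o(1)$. As $L\log N=o(N/L)$, this contradicts Fact 2.4. ∎

## 6 Conclusion

For constant $\epsilon$, approximating (1) in the BCC takes polylogarithmically many rounds when $k=2$. For every constant $k\ge3$, it takes between $2^{\Omega(\sqrt{\log n})}$ and $n^{o(1)}$ rounds. Sparsity therefore suffices for a subpolynomial algorithm, but not for a polylogarithmic one.

The two bounds do not match. For $k=3$, the upper bound is $\exp(O(\log^{3/4}n\,\log\log n))$, and we do not know the right exponent of $\log n$. Any improvement of Theorem 3.1 would carry over directly to the algorithms, although Theorem 1.2 shows that $\Lambda_3$ cannot be $2^{o(\sqrt{\log n})}$. Our dependence on $1/\epsilon$ is polynomial, so we do not improve on [FV22] at high accuracy. Finally, the graph spanners of [FV22] need only the Broadcast CONGEST model, and we leave open whether spanners of sparse matrices can be computed there in $n^{o(1)}$ rounds.

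## References

- [ABS15] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 2015.
- [ADD+93] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.
- [AHS25] S. Assadi, G. Hoppenworth, J. Sundaresan. Better bounds for semi-streaming single-source shortest paths. arXiv:2507.17841.
- [Ara90] H. Araki. On an inequality of Lieb and Thirring. *Lett. Math. Phys.*, 1990.
- [BDWY11] B. Barak, Z. Dvir, A. Wigderson, A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *STOC*, 2011.
- [BFKL21] R. Becker, S. Forster, A. Karrenbauer, C. Lenzen. Near-optimal approximate shortest paths and transshipment in distributed and streaming models. *SIAM J. Comput.*, 2021.
- [Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.
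- [BMV23] A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175.
- [Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- [CLM+15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- [DKO14] A. Drucker, F. Kuhn, R. Oshman. On the power of the congested clique model. *PODC*, 2014.
- [ES81] B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.
- [FV22] S. Forster, T. de Vos. The Laplacian paradigm in the Broadcast Congested Clique. arXiv:2205.12059.
- [FWK05] J. Feldman, M. J. Wainwright, D. R. Karger. Using linear programming to decode binary linear codes. *IEEE Trans. Inf. Theory*, 2005.
- [GKM22] V. Guruswami, P. K. Kothari, P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *STOC*, 2022.
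- [GW01] B. Gärtner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.
- [JLS22] A. Jambulapati, Y. P. Liu, A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. *STOC*, 2022.
- [MM79] O. L. Mangasarian, R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM J. Control Optim.*, 1979.
- [MYZ24] X. Mao, G. Yang, J. Zhang. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. arXiv:2411.10996.
- [Yeh20] A. Yehudayoff. Pointer chasing via triangular discrimination. *Combin. Probab. Comput.*, 2020.
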